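# NOISY PRICE COMPARISONS AND COMPLETE LEARNING IN THE LONG RUN

Claude

*Autonomous unpublished manuscript*

Two or more discounting sellers in separate markets face the same unknown demand curve, which is smooth and has strongly concave revenue with an interior maximum. Customers respond to a seller's posted price multiplied by an unknown store factor. The factors have a joint density, and the sellers are connected by noisy reports on how these effective prices compare. It is shown that in every Nash equilibrium all prices converge to the true optimum with probability one. In an example, removing the reports produces permanent price dispersion, and making them exact produces agreement on a wrong price.

## 1. Introduction

A Bayesian who discounts the future may never find the best action. Rothschild (1974) made this the basis of a theory of price dispersion among stores with finitely many possible prices, and McLennan (1984) showed that a continuum of prices does not remove the difficulty. The general theory was developed by Easley and Kiefer (1988) and Aghion, Bolton, Harris and Jullien (1991). The failure is not exceptional. In the normal linear model, under a regularity condition, optimal behavior at any fixed discount factor almost surely ends in a wrong belief about the slope [Kaji, Kandori and Yamamoto (2026)].

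An obvious objection to the theory, considered by Rothschild himself, is that stores notice what other stores charge. The known answer is that this tends to destroy the dispersion without correcting the error. Players who see each other's actions come to agree, apart from indifference [Aoyagi (1998), Rosenberg, Solan and Vieille (2009)], but they may agree on an inferior action. Correct agreement in experimentation problems has been obtained by making the population infinite [Bala and Goyal (1998), Camargo (2014)].

This paper gives conditions under which two sellers are enough. They must choose from a continuum of prices, and they must see each other imperfectly.

The sellers do not compete, and each has one customer per period. The purchase probability is a common unknown function of the 'effective price', which is the posted price times a fixed store factor. The factors have a joint density, though they may be arbitrarily close to one. Along the links of a strongly connected network the sellers receive noisy reports on the ratios of their effective prices. The prior on demand curves is arbitrary, subject to uniform bounds ensuring smooth decreasing demand, concave revenue and an interior optimum.

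It will be shown that in every Nash equilibrium, whatever the discount factors, every seller's price converges almost surely to the one he would charge with complete information. An example shows that the noise cannot be dispensed with. For a single prior, sellers with no reports disagree forever, sellers with exact reports agree on a wrong price, and sellers with noisy reports agree on the right one.

The reason is that agreement through a noisy channel is slow. Squared price differences, summed over $T$ periods, must be at least of order $\log T$, and these differences serve as unintended experiments. However, $\log T$ is exactly the borderline at which least squares can fail when regressors respond to past errors [Lai and Wei (1982)]. Lai and Robbins (1981) recover a slope at this borderline for stochastic approximation schemes, but here the feedback comes from equilibrium strategies about which almost nothing is known.

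The main technical step shows that, for any strategies leading to agreement, the feedback bias cancels when the records of all sellers are added together. No seller sees this sum, but each knows one of its terms. That is enough, by an argument related to those of DeMarzo and Skiadas (1998) and Ostrovsky (2012) on the aggregation of additively separable information.

Two corollaries concern myopic sellers. In the first, the stores have identical demand and each starts from a privately known price. The long run loss then tends to zero as the prior on the scale of prices becomes flat. In the second, two stores compete for shoppers whose behavior is known, and their prices converge to the complete information Bertrand equilibrium.

No rate of convergence is obtained. The theorem also excludes sellers who know at the outset exactly how their prices compare. The example shows that it can fail for them, but its prior is special, and what happens for typical priors in that case is left open.

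## 2. The model and the results

There are $N\ge2$ sellers. The state consists of a demand curve $D$, store factors $\lambda_1,\dots,\lambda_N\in[\lambda_-,\lambda_+]\subset(0,\infty)$, and types $\sigma_1,\dots,\sigma_N$ in standard Borel spaces. It is drawn from a common prior, and seller $i$ is told only $\sigma_i$. Types may carry private information and may include randomizing devices, so mixed strategies need no separate treatment.

In period $t=1,2,\dots$ seller $i$ posts $p_{it}\in[p_-,p_+]$, where $0<p_-<1<p_+$. Set $p_{i0}=1$. The effective price and its logarithm are
$$y_{it}=\lambda_ip_{it},\qquad x_{it}=\log y_{it}.$$
A sale, $s_{it}=1$, occurs with probability $D(y_{it})$, and otherwise $s_{it}=0$. There are no costs. Letting $R(y)=yD(y)$, expected profit in a given state is
$$\pi_i(p)=pD(\lambda_ip),\qquad\text{with}\qquad \pi_i'(p)=R'(\lambda_ip).$$
One may think of $1/\lambda_i$ as the quality of the store. Alternatively the stores are identical, $\lambda_i$ is an inherited price measured against the scale of demand, and $p_{it}$ is the multiple of it now charged. Corollary 1 develops this second reading.

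Let $I=[\lambda_-p_-,\lambda_+p_+]$, and fix $\kappa>0$.

*Assumption 1.* Almost surely $D$ is twice continuously differentiable on $I$, with
$$\kappa\le D\le1-\kappa,\qquad -1/\kappa\le D'\le-\kappa,\qquad |D''|\le1/\kappa,\qquad R''\le-\kappa,$$
and the maximizer $y^*$ of $R$ satisfies $p_-<y^*/\lambda_i<p_+$ for all $i$.

*Assumption 2.* Conditional on $D$ and the types, $(\lambda_1,\dots,\lambda_N)$ has a Lebesgue density.

For instance, $D$ may be one of McLennan's two lines, with nearby slopes and crossing price one, and the factors may be independent and uniform on a very short interval around one.

A fixed directed graph specifies who watches whom. If $i$ watches $j$, then at the start of period $t$ he receives a report with distribution $\rho_g$, where $g=x_{j,t-1}-x_{i,t-1}$. Given the state and everything that precedes them, the reports of a period are independent, and so are the sales.

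*Assumption 3.* The graph is strongly connected. For all possible gaps $g$, the distribution $\rho_g$ is absolutely continuous with respect to $\rho_0$, and
$$\int(d\rho_g/d\rho_0)^2\,d\rho_0\le\exp(g^2/\kappa).$$
For some bounded measurable $\psi$, the function $g\mapsto\int\psi\,d\rho_g$ is continuous and one-to-one.

The conditions on $\rho_g$ hold if the report is $g$ plus a normal error of any positive variance. They also hold if it merely names the cheaper store, with logistic errors.

Let $\mathcal F_{it}$ be generated by seller $i$'s type, his sales before period $t$, and his reports through period $t$. Let $\mathcal F_i=\mathcal F_{i\infty}$ be the completed $\sigma$-field generated by all of these. A strategy makes $p_{it}$ a measurable function of this period $t$ information. Seller $i$ maximizes $E\sum_t\delta_i^t\pi_i(p_{it})$, where $0<\delta_i<1$. The case $\delta_i=0$ is also allowed, and means that he maximizes current expected profit in every period.

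If all sellers are myopic, an equilibrium is defined by recursion. For arbitrary discount factors one exists, for example, when types are only randomizing devices and there are finitely many possible reports, with probabilities continuous in $g$. Pure strategies then form compact metric spaces on which payoffs are continuous, so the theorem of Glicksberg (1952) applies.

Assumptions 1–3 are in force unless otherwise stated, and an arbitrary Nash equilibrium is fixed. The letters $C$ and $c$ denote positive constants that depend only on the primitives and may change from line to line. The first two lemmas adapt arguments of Gale and Kariv (2003) and Rosenberg, Solan and Vieille (2009).

**Lemma 1.** *Almost surely $p_{it}$ converges to a limit $P_i$, and $Y_i=\lambda_iP_i$ satisfies $E[R'(Y_i)\mid\mathcal F_i]=0$.*

*Proof.* For $t\le\infty$ let $\Pi_t(p)=E[\pi_i(p)\mid\mathcal F_{it}]$, and let $M_t$ be its maximum. These functions are uniformly Lipschitz and uniformly strongly concave. By martingale convergence, almost surely $\Pi_t\to\Pi_\infty$ uniformly. Hence $M_t\to M_\infty$, and the maximizer of $\Pi_t$ converges to the maximizer $P_i$ of $\Pi_\infty$.

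By keeping to the maximizer of $\Pi_t$ from period $t$ on, the seller obtains $M_t/(1-\delta_i)$, however the others react. In equilibrium his expected profit in any later period, given $\mathcal F_{it}$, is at most $E[M_\infty\mid\mathcal F_{it}]$. Therefore
$$0\le M_t-\Pi_t(p_{it})\le\frac{\delta_i}{1-\delta_i}\big(E[M_\infty\mid\mathcal F_{it}]-M_t\big)\to0,$$
and strong concavity gives $p_{it}\to P_i$. Since $\pi_i'(p_-)>0>\pi_i'(p_+)$ almost surely, $P_i$ is interior, and $\Pi_\infty'(P_i)=0$.

**Lemma 2.** *Almost surely the $Y_i$ have a common value $Y$, and $q=D(Y)$ is $\mathcal F_i$-measurable for every $i$.*

*Proof.* By the strong law for bounded martingale differences, seller $i$'s average sales converge to $D(Y_i)$. If he watches $j$, the average of $\psi$ over his reports on $j$ converges to $\int\psi\,d\rho_g$, where $g=\log(Y_j/Y_i)$. Thus $D(Y_i)$ and $g$ are $\mathcal F_i$-measurable.

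Fix $x_0\in\log I$ and let $\Phi(x)=\int_{x_0}^xR'(e^u)\,du$. This function is strictly concave, so
$$\Phi(\log Y_j)-\Phi(\log Y_i)\le gR'(Y_i),$$
with strict inequality unless $g=0$. By Lemma 1 the right-hand side has expectation zero. Hence $E\Phi(\log Y_i)$ cannot increase along a link. By strong connectedness it is the same for all sellers, and so $g=0$ almost surely on every link.

The next result says that agreement cannot be reached quickly. Measure cumulative price dispersion by
$$S_T=\sum_{t=0}^T\sum_{j=1}^N(x_{jt}-x_{1t})^2.$$

**Lemma 3.** *There is $c>0$ such that, for any strategies, $\Pr(S_T\le c\log T)\to0$.*

*Proof.* Define an auxiliary probability $Q$ with the same prior and the same strategies. Under $Q$ every report is drawn from $\rho_0$, and every seller's sale in period $t$ has probability $D(y_{1t})$. The history of reports, sales and posted prices is then independent of $\lambda_2$, conditional on $D$, $\lambda_1$ and the types.

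Given these same variables, $\log\lambda_2$ has a density. Let $A_B$ be the event that this density, at the realized value, is at most $B$, and let $A=A_B\cap\{S_T\le L\}$. On $A$ the number $\log\lambda_2$ lies within $(L/T)^{1/2}$ of
$$\log\lambda_1+\frac1T\sum_{t=1}^T\log(p_{1t}/p_{2t}).$$
Consequently $Q(A)\le2B(L/T)^{1/2}$.

Let $Z$ be the likelihood ratio of the true law to $Q$ through period $T$. It has one factor for each report and each sale. By Assumptions 1 and 3, the second moment of a factor under $Q$, given the state and the preceding history, is at most $\exp(Cg^2)$. Here $g$ is the reported gap in the case of a report, and $x_{jt}-x_{1t}$ in the case of a sale by $j$. These squared gaps sum to at most a constant times $S_T$. Successive conditioning therefore gives $E_Q[Z^2e^{-C_0S_T}]\le1$ for some constant $C_0$, and the Cauchy–Schwarz inequality yields
$$\Pr(A)\le e^{C_0L/2}Q(A)^{1/2}\le e^{C_0L/2}(2B)^{1/2}(L/T)^{1/4}.$$
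For $L=(\log T)/(4C_0)$ this tends to zero. Since $\Pr(A_B)\to1$ as $B\to\infty$, the lemma follows.

Now let $X=\log Y$, $f(x)=D(e^x)$, and
$$z_{it}=x_{it}-X=\log(p_{it}/P_i),\qquad \varepsilon_{it}=s_{it}-f(x_{it}).$$
Suppressing the dependence on $T$, define
$$J_i=\frac1{\log T}\sum_{t=1}^Tz_{it}^2,\qquad U_i=\frac1{\log T}\sum_{t=1}^Tz_{it}\varepsilon_{it}.$$
Since $S_T\le C+C(J_1+\dots+J_N)\log T$, Lemma 3 provides $c_0>0$ with
$$\Pr(J_1+\dots+J_N\ge c_0)\to1.\tag{1}$$

The sum defining $U_i$ need not be a martingale, because $X$ depends on the whole future. The following lemma controls it. Its proof is given in the appendix.

**Lemma 4.** *For any strategies under which all $x_{it}$ converge almost surely to a common limit $X$:*

(i) *for large $T$ there is an event $\Omega_T$, of probability at least $1-CT^{-2}$, on which $|U_i|\le C(1+J_i)^{1/2}$ for all $i$;*

(ii) *for every $L>0$, $(U_1+\dots+U_N)\,1\{\max_iJ_i\le L\}\to0$ in probability.*

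**Theorem.** *Suppose $N\ge2$ and Assumptions 1–3 hold. For any discount factors in $[0,1)$ and any Nash equilibrium, with probability one*
$$y_{it}\to y^*\qquad\text{for all } i.$$

*Proof.* Let $m=R'(Y)=q+f'(X)$ be the true marginal revenue at the common limit. It must be shown that $m=0$. By Lemmas 1 and 2,
$$E[mV]=0\quad\text{for each $i$ and each bounded $\mathcal F_i$-measurable }V.\tag{2}$$
The idea is to apply (2) to statistics whose sum is approximately a positive multiple of $m$.

In the limit seller $i$ knows $q$ and all the $z_{it}$, so he knows $J_i$ and
$$\phi_i=\frac1{\log T}\sum_{t=1}^Tz_{it}(s_{it}-q+qz_{it}).$$
Taylor's theorem gives $|f(x_{it})-q-(m-q)z_{it}|\le Cz_{it}^2$. Hence
$$|\phi_i-mJ_i-U_i|\le C\zeta_T(1+J_i),\qquad 
\zeta_T=\max_i\frac{\sum_{t=1}^T|z_{it}|^3}{\log T+\sum_{t=1}^Tz_{it}^2}.\tag{3}$$
The $\zeta_T$ are uniformly bounded, and they tend to zero almost surely because $z_{it}\to0$.

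Fix $L\ge1$. Below, constants do not depend on $L$, and $o(1)$ refers to $T\to\infty$ with $L$ fixed. Let $G_i=\{J_i\le L\}$ and $G=\bigcap_iG_i$.

Consider first a seller whose own prices have varied a great deal. On $G_i^c\cap\Omega_T\cap\{\zeta_T\le L^{-1/2}\}$, inequality (3) and Lemma 4(i) imply
$$|\phi_i/J_i-m|\le C_1L^{-1/2}$$
for a constant $C_1$. On this event $\phi_i$ has the sign of $m$ unless $|m|\le C_1L^{-1/2}$. Set
$$\beta(L)=\Pr(0<|m|\le C_1L^{-1/2}),$$
and note that $\beta(L)\to0$ as $L\to\infty$. Applying (2) to $V=\operatorname{sign}(\phi_i)1_{G_i^c}$ gives
$$E[|m|1_{G_i^c}]=E[(|m|-m\operatorname{sign}\phi_i)1_{G_i^c}]\le2C_1L^{-1/2}\beta(L)+o(1).$$
Summing over sellers,
$$E[|m|1_{G^c}]\le CL^{-1/2}\beta(L)+o(1).\tag{4}$$

Next apply (2) to $V=\phi_i1_{G_i}$ and add over $i$. By (3) and bounded convergence,
$$\sum_iE[m^2J_i1_{G_i}]=-E\Big[m1_G\sum_iU_i\Big]-\sum_iE[mU_i1_{G_i\setminus G}]+o(1).\tag{5}$$
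One always has $|U_i|\le CT$, so the complement of $\Omega_T$ contributes $o(1)$ to the right-hand side. On $G_i\cap\Omega_T$ one has $|U_i|\le CL^{1/2}$. The first term on the right is therefore $o(1)$, by Lemma 4(ii) and bounded convergence. By (4), the second is in absolute value at most
$$CL^{1/2}E[|m|1_{G^c}]+o(1)\le C\beta(L)+o(1).$$

By (1), the left-hand side of (5) is at least $c_0E[m^21_G]-o(1)$. Since $m$ is bounded, (4) also gives $E[m^21_{G^c}]\le C\beta(L)+o(1)$. Combining these estimates and letting $T\to\infty$,
$$E[m^2]\le C\beta(L).$$
As $L$ is arbitrary, $m=0$ almost surely. Thus $Y=y^*$, which proves the Theorem.

In particular each seller comes to know his optimal posted price, since $y^*/\lambda_i=P_i$. Price dispersion disappears, but by Lemma 3 its cumulative amount $S_T$ almost surely diverges.

It remains possible that Assumptions 1 and 2 would produce learning without any help from the reports. The following example shows that they do not, and that exact reports can be worse in the long run than noisy ones.

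Let $0<\gamma\le0.01$. Take $q$, $m$ and $\nu_2,\dots,\nu_N$ independent, with $q$ uniform on $[0.30,0.32]$, $m$ uniform on $[-\gamma,\gamma]$, and each $\nu_j$ uniform on $[0.9,1.1]$. Put $\nu_1=1$ and
$$D(y)=2q-m-y,\qquad\lambda_j=\nu_j(q-m),\qquad[p_-,p_+]=[0.8,1.25].$$
Types are independent randomizing devices. Then $q=D(\lambda_1)$, $m=R'(\lambda_1)$, and $y^*=\lambda_1+m/2$, which almost surely differs from $\lambda_1$. All purchase probabilities lie in $[0.13,0.45]$, and $y^*/\lambda_j\in[0.89,1.14]$, so Assumption 1 holds. The intercept and the factors have a joint density, so Assumption 2 holds.

**Proposition.** *In this example fix $N$ and a common discount factor $\delta\in[0,1)$. If $\gamma$ is sufficiently small, the following statements hold almost surely in every Nash equilibrium.*

(a) *If there are no reports, seller 1's effective price is $\lambda_1$ in every period, and no other seller's effective price converges to $\lambda_1$.*

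(b) *If all sellers learn the ratios $\nu_j$ before choosing their first prices, as they do when everyone receives exact reports on everyone, then $y_{it}=\lambda_1$ for all $i$ and all $t\ge1$.*

(c) *If instead they receive only reports satisfying Assumption 3, all effective prices converge to $y^*$.*

*Proof.* Part (c) is a case of the Theorem. For (b), let $w_{it}=\nu_ip_{it}-1$, so that $y_{it}=\lambda_1(1+w_{it})$. The purchase probability is $q-(q-m)w_{it}$, and
$$\nu_i\pi_i(p_{it})=q+mw_{it}-\lambda_1w_{it}^2.$$
Each seller knows $\nu_i$ and could keep $w_{it}=0$ forever. Writing $W_t=\sum_iE[w_{it}^2]$ and using $\lambda_1\ge0.29$, equilibrium with $\delta>0$ requires
$$0.29\sum_{t\ge1}\delta^tW_t\le\sum_{t\ge1}\delta^t\sum_iE[mw_{it}].\tag{6}$$

Represent each report as a function of the gap and an independent uniform variable. Condition on these uniforms, the types, the ratios, $q$ and $|m|$, and write $E'$ for the conditional expectation. The two signs of $m$ remain equally likely, and under both $w_{it}$ is the same function of the earlier sales of all sellers.

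Let $Q_+$ and $Q_-$ be the two distributions of these sales, and let $H^2=\sum(\sqrt{Q_+}-\sqrt{Q_-})^2$. At a given $w$ the two purchase probabilities differ by at most $2\gamma|w|$. Since $H^2$ is bounded by the relative entropy in either direction, the chain rule gives
$$H^2\le C\gamma^2\sum_{1\le u<t}\sum_jE'[w_{ju}^2],$$
where $C$ does not depend on $\gamma$. By the Cauchy–Schwarz inequality,
$$E'[mw_{it}]=\tfrac12|m|\sum w_{it}(Q_+-Q_-)\le\gamma H\,(E'[w_{it}^2])^{1/2}.$$
Taking expectations and applying that inequality again,
$$\sum_iE[mw_{it}]\le C\gamma^2\Big(W_t\sum_{1\le u<t}W_u\Big)^{1/2}.\tag{7}$$

The right-hand side of (6) is thus at most $C\gamma^2(\delta/(1-\delta))^{1/2}\sum_t\delta^tW_t$. For small $\gamma$ this forces every $W_t$ to vanish. If $\delta=0$, then $0.29W_t\le\sum_iE[mw_{it}]$ in each period, and (7) gives $W_t=0$ by induction. This proves (b).

The same argument, applied to seller 1 alone, gives the first assertion of (a). Without reports, the effective prices of a seller $j\ne1$ are independent of $\lambda_1$ conditional on $(D,\lambda_j,\sigma_j)$. Given these variables $\lambda_1$ has a density, so it equals the limit of those prices with probability zero. This proves (a).

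The store factors can be replaced by ordinary uncertainty about the scale of prices. Draw $\tau$ uniformly from $[-M,M]$, independently of the state, and let the purchase probability at the money price $n$ be $D(e^{-\tau}n)$ in every store. Seller $i$ privately knows his inherited price $n_{i0}=e^\tau\lambda_i$, and charges $n_{it}=n_{i0}p_{it}$. If he watches $j$, he sees $\log n_{j,t-1}$ plus a normal error of fixed positive variance. Subtracting his own log price turns this into a report on the gap. The market is therefore the original model, except that seller $i$ also knows $n_{i0}$.

**Corollary 1.** *Suppose the original state satisfies Assumptions 1 and 2, the graph is strongly connected, and all sellers are myopic. In the market just described,*
$$\lim_{M\to\infty}\ \limsup_{t\to\infty}E[(y_{it}-y^*)^2]=0\qquad\text{for all } i.$$

*Proof.* Let $K$ bound all $|\log\lambda_j|$. If $|\log n_{i0}|\le M-K$, then conditional on $n_{i0}$ the original state has its prior distribution.

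It follows by induction that a seller with $|\log n_{i0}|\le M-2tK$ uses in period $t$ the same rule as in the original model. Indeed, he knows that every seller has $|\log n_{j0}|\le M-2(t-1)K$, and hence that all have used the original rules so far. His posterior, and so his myopic choice, is therefore the original one.

Let $\ell_t^M=E[\pi_i(y^*/\lambda_i)-\pi_i(p_{it})]$, and let $\ell_t$ be the same quantity in the original model. The preceding paragraph gives $\ell_t^M\le\ell_t+Ct/M$. A myopic seller's expected profit cannot fall as his information grows, so
$$\lim_{u\to\infty}\ell_u^M\le\ell_t+Ct/M\qquad\text{for every } t.$$
The Theorem gives $\ell_t\to0$. Let $M\to\infty$ and then $t\to\infty$, and use strong concavity to obtain the result.

With exact observation of all money prices this conclusion fails in the example, since part (b) of the Proposition applies whenever $|\log n_{10}|\le M-K$.

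Finally, the reports may be supplied by competition. Return to the original model with $N=2$. Suppose that in each period each store is also visited by a shopper, whom the seller can distinguish from his regular customer. The shopper at store $i$ independently buys with known probability $b(x_{jt}-x_{it})$, and there are no other reports.

Assume that $b$ is twice continuously differentiable, that $0<b<1$ and $b'>0$, and that $k=b-b'$ is nondecreasing. A logistic function has these properties. Seller $i$'s marginal profit is now $R'(y_{it})+k(x_{jt}-x_{it})$. Assume that this is always positive at $p_-$ and negative at $p_+$.

**Corollary 2.** *Under these conditions and Assumptions 1 and 2, suppose that in each period each seller maximizes current expected profit, given the other's strategy. Then both effective prices converge almost surely to the complete information Bertrand price, the solution of $R'(y)+k(0)=0$.*

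*Proof.* Let $\bar x_i$ and $\underline x_i$ be the upper and lower limits of $x_{it}$. Their difference $\Delta_i$ is $\mathcal F_i$-measurable. At any feasible rational price below $\limsup_tp_{it}$, expected marginal profit is positive infinitely often. Replace $x_{jt}$ by the upper bound $\sup_{u\ge n}x_{ju}$, let $t\to\infty$ and then $n\to\infty$, and let the rational price increase. This gives
$$E[R'(e^{\bar x_i})+k(\bar x_j-\bar x_i)\mid\mathcal F_i]\ge0.$$
If $\limsup_tp_{it}=p_-$, the inequality holds by assumption. The reverse inequality holds in the same way for the lower limits.

Let $d$ be the essential supremum of $\max\{\Delta_1,\Delta_2\}$. Since $k$ is nondecreasing and Lipschitz, subtracting the two inequalities yields $c\Delta_i\le C(d-\Delta_i)$. Hence $d\le Cd/(c+C)$, so $d=0$. Prices therefore converge, and both inequalities are equalities.

Both sellers learn the limiting gap $g=\log(Y_2/Y_1)$ from the shoppers, so
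$$E[R'(Y_1)-R'(Y_2)+k(g)-k(-g)\mid g]=0.$$
The integrand has the strict sign of $g$, and so $g=0$.

The shoppers' purchases are reports satisfying Assumption 3, so Lemmas 3 and 4 apply. Also (2) holds for $m=R'(Y)+k(0)$. The proof of the Theorem, with $qz_{it}$ replaced by $(q+k(0))z_{it}$ in the definition of $\phi_i$, now gives $m=0$.

## Appendix: Proof of Lemma 4

(i) Let $w(x,u)$ be a function on $\log I\times\log I$ that may depend on the state. Suppose it is bounded, and Lipschitz in $u$, with nonrandom constants. Put $W(u)=\sum_{t=1}^Tw(x_{it},u)^2$. It will be shown that for large $T$, with probability at least $1-CT^{-2}$,
$$\Big|\sum_{t=1}^Tw(x_{it},u)\varepsilon_{it}\Big|\le C\big((1+W(u))\log T\big)^{1/2}\quad\text{for all $u$ and $i$}.\tag{A.1}$$

Given the state and the preceding history, $\varepsilon_{it}$ has mean zero and lies in an interval of length one. For fixed $u$ and $\eta>0$, Hoeffding's lemma and successive conditioning give
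$$E\exp\Big(\pm\eta\sum_tw(x_{it},u)\varepsilon_{it}-\eta^2W(u)/8\Big)\le1.$$
Thus, except with probability $2T^{-4}$, the left-hand side of (A.1) is at most $\eta W(u)/8+4(\log T)/\eta$.

Apply this to all sellers, all $u$ in a grid of mesh $1/T$, and all powers of two $\eta\in[1/T,T]$. There are at most $CT\log T$ cases. Moving an arbitrary $u$ to the nearest grid point changes both the sum and $W(u)$ by at most $C$. Choosing $\eta$ within a factor of two of $((\log T)/(1+W(u)))^{1/2}$ proves (A.1).

Since (A.1) holds for all $u$ at once, one may take $w(x,u)=x-u$ and $u=X$. This gives (i).

(ii) Let $h=\log(f/(1-f))$ on $\log I$, and extend $h$ to the real line along its tangents at the endpoints. By Assumption 1, $a=h'$ is bounded and Lipschitz, and $|a|\ge c$ on $\log I$. Define
$$l(s,x)=sh(x)-\log(1+e^{h(x)}).$$
For every real $x$, $e^{l(\cdot,x)}$ is a probability distribution on $\{0,1\}$. The derivative of $l$ in $x$ is uniformly Lipschitz, and at $(s_{it},x_{it})$ it equals $a(x_{it})\varepsilon_{it}$.

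In what follows, unlabelled sums and products run over all $i$ and $1\le t\le T$, and a bar denotes the average over the same range. The main step is to estimate
$$A_T=\sum(x_{it}-\bar x)a(x_{it})\varepsilon_{it}.$$

Represent each report as a function of the gap and an independent uniform variable. Let $\xi$ consist of all these uniforms, $D$, the types, and the ratios $\lambda_j/\lambda_1$. By Assumption 2, $\theta=\log\lambda_1$ has a density $\mu$ conditional on $\xi$.

Gaps do not involve $\theta$. Given $\xi$, it follows by induction that every report, every posted price, and every number $v_{it}=x_{it}-\theta$ is a function of earlier sales alone. For a record $s=(s_{it})$ of all sales through period $T$, put
$$\mathcal L(s;\theta,\gamma)=\prod\exp l\big(s_{it},\,\theta+(1+\gamma)v_{it}(s)\big).$$
For each real $\theta$ and each $\gamma\in[-1,1]$ this sums to one over $s$. For $\gamma=0$ it is the true conditional probability of $s$.

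Consider the ratio
$$\Lambda=\frac{\mathcal L(s;\theta-\gamma\bar v(s),\gamma)}{\mathcal L(s;\theta,0)}.$$
Although $\bar v(s)$ depends on the entire record, for each fixed $s$ the map $\theta\mapsto\theta-\gamma\bar v(s)$ is a translation by a bounded amount. Hence, for every $B$,
$$\begin{aligned}
E[\Lambda\,1\{\mu(\theta)\le B\}\mid\xi]
&\le B\sum_s\int_{\log\lambda_-}^{\log\lambda_+}\mathcal L(s;\theta-\gamma\bar v(s),\gamma)\,d\theta\\
&\le B\int_{-C}^{C}\sum_s\mathcal L(s;\theta',\gamma)\,d\theta'=2BC.
\end{aligned}$$
The density $\mu$ does not depend on $T$. Applying Markov's inequality and then letting $B\to\infty$ shows that, for each fixed $\gamma$,
$$\Pr\big(\log\Lambda>(\log T)^{1/2}\big)\to0.\tag{A.2}$$

On the other hand, Taylor's theorem and $\sum(x_{it}-\bar x)^2\le\sum z_{it}^2$ give
$$\log\Lambda=\sum\big[l(s_{it},x_{it}+\gamma(x_{it}-\bar x))-l(s_{it},x_{it})\big]\ge\gamma A_T-C\gamma^2\sum z_{it}^2.$$
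Let $G=\{\max_iJ_i\le L\}$, take $0<\gamma\le1$, and use (A.2) for both $\gamma$ and $-\gamma$. With probability tending to one,
$$1_G\frac{|A_T|}{\log T}\le C\gamma L+\frac1{\gamma(\log T)^{1/2}}.$$
Since $\gamma$ is arbitrary, $1_GA_T/\log T\to0$ in probability.

It remains to pass from $A_T$ to the $U_i$, using the identity
$$a(X)\sum z_{it}\varepsilon_{it}=A_T+(\bar x-X)\sum a(x_{it})\varepsilon_{it}-\sum z_{it}\big(a(x_{it})-a(X)\big)\varepsilon_{it}.\tag{A.3}$$
On $G$ one has $|\bar x-X|\le(L(\log T)/T)^{1/2}$, while $\sum a(x_{it})\varepsilon_{it}$ is a sum of martingale differences with second moment at most $CT$. The second term of (A.3), multiplied by $1_G/\log T$, therefore tends to zero in probability.

For the last term apply (A.1) to $w(x,u)=(x-u)(a(x)-a(u))$ at $u=X$. With probability tending to one, its absolute value is at most
$$C\Big(\big(1+\sum z_{it}^4\big)\log T\Big)^{1/2}.$$
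Because $z_{it}\to0$, one has $1_G\sum z_{it}^4/\log T\to0$ almost surely. This term is thus negligible as well. Dividing (A.3) by $a(X)\log T$ proves (ii).
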